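# A SHORT PROOF OF THE PULLBACK METRIC EXPANSION FOR HEAT KERNEL GAUSSIAN RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian random field whose covariance is the heat kernel of a compact Riemannian manifold induces a metric on that manifold. For small time, this metric is a multiple of the original one, corrected by the Einstein tensor. We give a short, self-contained proof of this expansion, with a uniform remainder of optimal order. The proof applies Duhamel's formula twice to one explicit function. The curvature term is then a Gaussian second moment, and the remainder is bounded by positivity and the semigroup law. No heat kernel expansion or derivative estimate is assumed.

**Index Terms**— Gaussian random field, heat kernel, pullback metric, Duhamel's formula, Einstein tensor

## 1. INTRODUCTION

In regression on a Riemannian manifold $(\mathcal M,g)$, one observes $y_i=f(x_i)+\epsilon_i$ and wants a prior on $f$ that respects the geometry. Zhang, Wang, Xiang and Nehorai [1] use the Gaussian random field whose covariance is the heat kernel at time $t$. Their main theorem [1, Theorem 2] expands the metric induced by this field as $t\to0$. For its proof they refer to a manuscript in preparation.

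In the language of spectral embeddings, the same formula is due to Bérard, Besson and Gallot [2, Theorem 5]. Their proof, reviewed in [3], is the simplest earlier one we know. It differentiates the Minakshisundaram–Pleijel expansion [4, 5] in both space variables, so the work lies in proving that expansion with a differentiable remainder. The standard construction solves a recursion of transport equations to an order that grows with the dimension. It then corrects the resulting parametrix by an infinite convolution series, which must be estimated together with its derivatives. Other routes to such expansions use the wave kernel [6, 7], or rescaling and iterated Duhamel expansions [8]. These methods also give higher-order terms, which the theorem does not need.

Our proof has no recursion and no series, and it works in a single fixed normal chart. We approximate the *derivative* of the heat kernel directly, and arrange that the error is quadratic in the residual of this approximation. It then suffices to know the undifferentiated heat kernel up to constants, which follows from Gronwall's inequality.

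The ingredients have precedents. Perturbing a Euclidean Gaussian by Duhamel's formula is Levi's method (see [9]). The factor $\theta^{-1/2}$ below is the leading amplitude of [4]. Lemma 2 is a comparison argument in the spirit of Cheeger and Yau [10]. Doubling the accuracy of a functional by using an approximate adjoint solution is a known device in numerical analysis; see Pierce and Giles [11]. Our contribution is to combine them into a direct proof.

## 2. HEAT KERNEL

Let $(\mathcal M,g)$ be a smooth compact $n$-manifold without boundary (Remark 2 treats boundaries). Write $\Delta=\operatorname{div}\nabla$ and $P_t=e^{t\Delta}$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathcal M,vol)$.

We use only qualitative facts about heat flow, which follow from the spectral theorem, local regularity and the maximum principle [12]. For $t>0$, the kernel $p(t,y,z)$ of $P_t$ is smooth, symmetric and nonnegative, and it solves the heat equation. Also $P_sP_t=P_{s+t}$, $P_t1\le1$, and $P_th\to h$ in $L^2$ as $t\to0$.

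### 2.1. Two Explicit Functions

Fix $o\in\mathcal M$ and a unit vector $X\in T_o\mathcal M$. Choose normal coordinates $x$ at $o$ with $X=\partial_1|_o$, on a ball $|x|<\rho$ of fixed radius smaller than the injectivity radius. Repeated indices are summed. Gauss's lemma and the Taylor expansion of the metric [13] read

$$g^{ij}x_j=x_i,\qquad g_{ij}=\delta_{ij}-\tfrac13R_{iljm}x_lx_m+O(|x|^3), \tag{1}$$

where $\mathrm{Ric}_{lm}=R_{ilim}$ and $S=\mathrm{Ric}_{ll}$. Put

$$\theta=\sqrt{\det(g_{ij})},\qquad D=x_i\partial_i,\qquad \gamma_s=(4\pi s)^{-n/2}e^{-|x|^2/4s},\qquad A=\tfrac16Sg-\tfrac13\mathrm{Ric}\ \text{ at } o.$$

Fix a smooth cutoff $\chi\ge0$, compactly supported in $|x|<\rho$ and equal to $1$ on $B=\{|x|\le\rho/2\}$. Define smooth functions on $\mathcal M$, vanishing outside the chart, by

$$a_0=\chi\theta^{-1/2},\qquad a_1=x_1a_0,\qquad w_s=\gamma_sa_0,\qquad v_s=\frac{\gamma_sa_1}{2s}.$$

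The function $w_s$ imitates the heat kernel, and $v_s$ imitates its derivative along $X$. The residual of $v_s$ is

$$r_s=(\Delta-\partial_s)v_s .$$

By compactness, all constants below can be chosen independently of $o$ and $X$.

**Lemma 1.** *For $k=0,1$, let $b_k=\theta^{-1/2}x_1^kD\chi$, which vanishes on $B$. Then*

$$(\Delta-\partial_s)(s^{-k}\gamma_sa_k)=s^{-k}\gamma_s\,(\Delta a_k-b_k/s), \tag{2}$$

$$\Delta a_1=A_{1j}x_j+O(|x|^2). \tag{3}$$

*Moreover, as $s\to0$, uniformly for $h$ in bounded subsets of $C^2(\mathcal M)$,*

$$\langle h,w_s\rangle\to h(o),\qquad \langle h,v_s\rangle\to Xh. \tag{4}$$

*Proof:* Gauss's lemma gives $\nabla\gamma_s=-\gamma_sD/2s$. Since $\operatorname{div}D=n+D\log\theta$, we get $(\Delta-\partial_s)\gamma_s=-\gamma_s(D\log\theta)/2s$. By the product rule, (2) holds with

$$b_k=Da_k+\tfrac12a_kD\log\theta-ka_k=\theta^{-1/2}(D-k)(\chi x_1^k)=\theta^{-1/2}x_1^kD\chi .$$

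On $B$ we have $\Delta x_1=\partial_ig^{i1}+g^{i1}\partial_i\log\theta$. In the product rule for $\Delta(\theta^{-1/2}x_1)$, the cross term cancels the contribution of $\log\theta$, leaving

$$\Delta a_1=x_1\,\Delta\theta^{-1/2}+\theta^{-1/2}\,\partial_ig^{i1}.$$

By (1), $\theta^{-1/2}=1+\frac1{12}\mathrm{Ric}_{lm}x_lx_m+O(|x|^3)$, so $\Delta\theta^{-1/2}=S/6+O(|x|)$. Also by (1), $\partial_ig^{i1}=-\frac13\mathrm{Ric}_{1j}x_j+O(|x|^2)$. This proves (3).

Finally, $\gamma_s$ is an approximate identity on $\mathbb R^n$, and $x_1\gamma_s/2s=-\partial_1\gamma_s$. Thus

$$\langle h,w_s\rangle=\int\gamma_s\,\chi\theta^{1/2}h\,dx,\qquad \langle h,v_s\rangle=\int\gamma_s\,\partial_1(\chi\theta^{1/2}h)\,dx .$$

Since $\chi\theta^{1/2}=1+O(|x|^2)$, (4) follows. ∎

### 2.2. A Rough Comparison

**Lemma 2.** *Let $Z_s=1+p(s,o,\cdot)$. Then*

$$p(s,o,o)\le Cs^{-n/2}\quad(0<s\le2),\qquad |r_s|\le Cs^{-1/2}Z_{2s}\quad(0<s\le1). \tag{5}$$

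*Proof:* On $B$, we have $b_k=0$ and $a_0$ is bounded away from zero. Off $B$, $s^{-2}\gamma_s$ is bounded. Hence (2), (3) and the inequality $|x|\gamma_s\le C\sqrt s\,\gamma_{2s}$ give

$$|(\Delta-\partial_s)w_s|\le C(1+w_s),\qquad |r_s|\le Cs^{-1/2}(1+w_{2s}). \tag{6}$$

For smooth $h\ge0$ and $0<s<t\le2$, set $F(s)=\langle h,1\rangle+\langle P_{t-s}h,w_s\rangle$. Integration by parts and (6) yield

$$|F'(s)|=|\langle P_{t-s}h,(\Delta-\partial_s)w_s\rangle|\le CF(s).$$

By Gronwall's inequality, $F(0+)=\langle h,Z_t\rangle$ and $F(t-)=\langle h,1+w_t\rangle$ are within a factor $e^{2C}$ of each other. Since $h\ge0$ is arbitrary, the same holds pointwise for $Z_t$ and $1+w_t$. Evaluating at $o$ gives the first bound in (5), and (6) gives the second. ∎

## 3. PULLBACK GEOMETRY

**Definition 1.** *The heat kernel Gaussian random field at time $t>0$ is the centered Gaussian family $\{f(y)\}_{y\in\mathcal M}$ with $E(f(y)f(z))=p(t,y,z)$.*

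**Definition 2.** *Its pullback metric is $g_{\rm pull}(X,Y)=E(Xf\cdot Yf)$, for $X,Y\in T_o\mathcal M$.*

Since $p$ is smooth, the covariances of difference quotients of $f$ converge to mixed derivatives of $p$. So $Xf$ exists in mean square, and

$$g_{\rm pull}(X,Y)=X_yY_z\,p(t,y,z), \tag{7}$$

where a subscript names the variable differentiated at $o$.

**Theorem 1.** *For $0<t\le1$, uniformly on $\mathcal M$,*

$$g_{\rm pull}=c_t\Big(g+t\big(\tfrac16Sg-\tfrac13\mathrm{Ric}\big)+O(t^2)\Big),\qquad c_t=\frac1{(4\pi t)^{n/2}(2t)}. \tag{8}$$

*Proof:* By polarization, it suffices to show that $g_{\rm pull}(X,X)=c_t(1+tA_{11}+O(t^2))$.

**Step 1: an exact identity.** For smooth $h$, the function $\tau\mapsto\langle P_{t-\tau}h,v_\tau\rangle$ has derivative $-\langle P_{t-\tau}h,r_\tau\rangle$. Integrating and using (4) gives Duhamel's formula,

$$XP_th=\langle h,v_t\rangle+\int_0^t\langle P_{t-\tau}h,r_\tau\rangle\,d\tau. \tag{9}$$

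By (5), the integral is $O(\sqrt t\,\|h\|_\infty)$. In particular, $XP_th\to Xh$ as $t\to0$, uniformly on bounded subsets of $C^2$.

Now consider

$$H(s)=XP_{t-s}v_s=\langle X_y\,p(t-s,y,\cdot),v_s\rangle,\qquad 0<s<t .$$

By (4) and (7), $H(0+)=g_{\rm pull}(X,X)$. By the preceding paragraph, $H(t-)=Xv_t=c_t$. Also $H'(s)=-XP_{t-s}r_s$. Expand this derivative by (9), with $h=r_s$ and time $t-s$, and integrate in $s$:

$$g_{\rm pull}(X,X)=c_t+\int_0^t\langle r_s,v_{t-s}\rangle\,ds+\int_0^t\!\!\int_0^{t-s}\langle P_{t-s-\tau}r_s,r_\tau\rangle\,d\tau\,ds. \tag{10}$$

The next two steps also show that both integrals converge absolutely.

**Step 2: the single integral.** Put $\sigma=s(t-s)/t\le s$. Then $\gamma_s\gamma_{t-s}=(4\pi t)^{-n/2}\gamma_\sigma$, so (2) gives

$$\langle r_s,v_{t-s}\rangle=\frac{c_t}{2\sigma}\int_{\mathbb R^n}\gamma_\sigma\,\theta a_1\,(\Delta a_1-b_1/s)\,dx .$$

By (3) and Taylor's theorem, on all of $\mathbb R^n$,

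$$\theta a_1\Delta a_1=A_{1j}x_1x_j+(\text{a homogeneous cubic})+O(|x|^4).$$

Also $\theta a_1b_1=O(|x|^6)$, because it vanishes on $B$. The density $\gamma_\sigma$ is a centered Gaussian with covariance $2\sigma I$, so the cubic integrates to zero. The integral is therefore $2\sigma A_{11}+O(\sigma^2)+O(\sigma^3/s)$. Since $\sigma\le s\le t$,

$$\langle r_s,v_{t-s}\rangle=c_t\,(A_{11}+O(t))$$

uniformly in $s$. Hence the single integral in (10) equals $c_t(tA_{11}+O(t^2))$.

**Step 3: the double integral.** By (5), positivity and the semigroup law,

$$\begin{aligned}
|\langle P_{t-s-\tau}r_s,r_\tau\rangle|
&\le\frac{C}{\sqrt{s\tau}}\,\langle P_{t-s-\tau}Z_{2s},Z_{2\tau}\rangle\\
&\le\frac{C}{\sqrt{s\tau}}\,\big(vol(\mathcal M)+2+p(t+s+\tau,o,o)\big)
\le\frac{C't^{-n/2}}{\sqrt{s\tau}},
\end{aligned}$$

because $t\le t+s+\tau\le2$. Since $\int_0^t\int_0^t(s\tau)^{-1/2}\,d\tau\,ds=4t$, the double integral is $O(t^{1-n/2})=c_t\,O(t^2)$. Substituting both estimates in (10) proves (8). ∎

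**Remark 1.** Theorem 1 is [1, Theorem 2]. The remainder is written $o(t^2)$ there, but [1, Remark 2] uses $o(\cdot)$ for a bound by a constant multiple, which is our $O(\cdot)$. Section 4 shows that the statement would be false with the usual little-$o$.

**Remark 2.** Suppose that $\mathcal M$ has a smooth boundary and $p$ is the Dirichlet or Neumann kernel. The facts listed at the start of Section 2 still hold, and every integration by parts above has a factor supported in the chart. Taking $\rho$ small enough, the same proof gives (8) uniformly on compact subsets of the interior. Boundary points must be excluded: for the Neumann kernel, $g_{\rm pull}$ vanishes on normal vectors.

## 4. AN EXAMPLE

On the unit sphere $S^3$, symmetry forces $g_{\rm pull}=\mu(t)g$. The volume is $2\pi^2$, and $-\Delta$ has eigenvalues $j^2-1$ with multiplicities $j^2$, for $j\ge1$. Expand (7) in eigenfunctions, take the trace and integrate over the sphere. This gives

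$$6\pi^2\mu(t)=-\frac{d}{dt}\sum_{j\ge1}j^2e^{-(j^2-1)t}.$$

By Poisson summation, the sum equals $\frac{\sqrt\pi}{4}e^tt^{-3/2}$, up to an error that is exponentially small together with its derivative. Therefore

$$\frac{\mu(t)}{c_t}=e^t\Big(1-\frac{2t}3\Big)+O(t^3)=1+\frac t3-\frac{t^2}6+O(t^3).$$

The linear term agrees with (8), since $S=6$ and $\mathrm{Ric}=2g$. The quadratic term is nonzero, so the order of the remainder in (8) is optimal.

## 5. CONCLUSION

The three terms of the pullback metric expansion are the three terms of identity (10). The first is the Euclidean value. The second is linear in the residual and yields the curvature correction. The third is quadratic in the residual, so a rough bound on the heat kernel controls it to the optimal order.
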